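# DIFFUSION FOR GLOBAL OPTIMIZATION IN $\mathbb R^n$: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Hwang and Sheu studied the diffusion $dZ=-\nabla U(Z)\,dt+\sigma(t)\,dW$, with $\sigma^2(t)=c/\log t$ for large $t$, under growth and integrability conditions on a $C^2$ function $U$. They proved that for $c>c_0$ it converges in law to the zero temperature limit of the Gibbs measures, which is assumed to exist. We give a short proof under the same assumptions. It rests on one integration by parts in the backward equation, and its only functional inequality is the Poincaré inequality on a ball. It also yields the known improvement: if $c$ exceeds twice the critical depth of $U$, the total variation distance from the law of $Z(t)$ to the current Gibbs measure tends to zero, uniformly for starting points in a compact set.

**Key words.** diffusion, global optimization, simulated annealing, backward equation, Poincaré inequality

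**AMS subject classifications.** 60H10, 60J60, 90C26

## 1. Introduction

Let $U:\mathbb R^n\to[0,\infty)$, let $W$ be a standard Brownian motion in $\mathbb R^n$, and let $p(s,x,t,\cdot)$ be the transition probability of

$$dZ(t)=-\nabla U(Z(t))\,dt+\sigma(t)\,dW(t),\qquad \sigma^2(t)=\frac{c}{\log t}\ \text{ for large }t. \tag{1.1}$$

Under the assumptions recalled in §2, Chiang, Hwang and Sheu [1] showed that for $c>c_0$ the measure $p(0,x,t,\cdot)$ has the same weak limit as the Gibbs measure $\pi_t\propto\exp(-2U/\sigma^2(t))$. We give a new proof.

The idea is to follow a test function backward in time. For $0\le f\le1$, the function $u_s(x)=p(s,x,t,f)$ always lies between $0$ and $1$. Hence the region $\{U>R\}$ contributes only $O(s^{-2R/c})$ to its variance under the weight $\exp(-2U/\sigma^2(s))$, and $R$ can be as large as we like. There are two steps.

1. As $s$ decreases from $t$ to $t/2$, a Poincaré inequality for the compact set $\{U\le R\}$ makes this variance smaller than every power of $1/t$.
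2. As $s$ decreases from $t/2$ to a fixed time $s_0$, we use a monotone $L^q$ quantity whose exponent $q$ is the inverse temperature minus a constant. Since $q$ is of order $\log t$ at time $t/2$, the bound of the first step is still small after taking its $q$th root.

Thus $u_{s_0}$ is nearly constant, and the constant is easily seen to be close to $\pi_t(f)$.

The proof in [1] uses large deviation bounds for transition densities, exit time estimates, a modified potential, and a Girsanov comparison with a process at frozen temperature. A comparison of this kind also underlies the recent work of Wang and Zhu [12]. Holley, Kusuoka and Stroock [6] found the critical constant on compact manifolds. In $\mathbb R^n$ the constant of [1] was improved by Royer [11], Hwang and Sheu [7] and Miclo [8].

Miclo's proof, extended to slowly growing potentials by Zitt [13], differentiates the relative entropy of the law of $Z(t)$. It needs a low temperature functional inequality on the whole space, long time moment bounds, and a bound on a second, stronger entropy. Fournier and Tardif [2] prove that $U(Z(t))\to0$ in probability under much weaker growth conditions. They show that the process is recurrent, then that it is eventually trapped in a compact set, and then apply [6] on a torus.

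The present proof needs none of these intermediate results. It never estimates the density of $Z(t)$, and it requires no tightness or confinement estimate as $t\to\infty$. Besides Itô's formula and the Poincaré inequality on a ball, we quote only the classical local theory of parabolic equations, stated in §7.

Several ingredients have precedents. Bounding a Poincaré constant by paths of least elevation comes from [6], and a chain of balls like ours appears in [12]. Poincaré inequalities with a remainder for bounded functions are due to Röckner and Wang [10], and Zitt [13] applied such inequalities to annealing. Test functions are propagated backward through an annealing Markov chain in [5]. Differentiating along a varying exponent is the device of Gross [4]; see [9] for inhomogeneous diffusions. In contrast with those two works, we use no logarithmic Sobolev inequality.

The closest precedent for the second step is the entropy estimate of [2, Lemma 5], which also uses unnormalized Gibbs measures and a shifted inverse temperature. Our Lemma 3 is an $L^q$ counterpart of that estimate for the backward equation. We have not found this form, or its combination with the first step, in the literature.

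## 2. Statement of result

Let $U:\mathbb R^n\to[0,\infty)$ be of class $C^2$. The assumptions of [1] are the following.

**(A1)** $\min U=0$; $U(x)\to\infty$ and $|\nabla U(x)|\to\infty$ as $|x|\to\infty$; and $\liminf_{|x|\to\infty}(|\nabla U|^2-\Delta U)>-\infty$.

**(A2)** For $0<\varepsilon<1$ the function $\exp(-2U/\varepsilon^2)$ is integrable. We write $\pi^\varepsilon$ for the probability measure with density proportional to it.

**(A3)** $\pi^\varepsilon$ converges weakly to a probability measure $\pi$ as $\varepsilon\downarrow0$.

As in [1], $\sigma^2(t)<1$ for all $t$, and $\sigma^2(t)=c/\log t$ for large $t$. We write $\pi_t=\pi^{\sigma(t)}$ and $\mu(f)=\int f\,d\mu$.

Fix a point $z$ with $U(z)=0$, and define the critical depth $d_*$ by

$$d(x):=\inf_\gamma\ \max_{y\in\gamma}\,\bigl(U(y)-U(x)\bigr),\qquad d_*:=\sup_{x\in\mathbb R^n}d(x),$$

where $\gamma$ runs over the continuous paths from $x$ to $z$. In §7 we recall the constant $c_0$ of [1] and check that

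$$0\le 3d_*\le c_0. \tag{2.1}$$

**THEOREM.** *Assume (A1), (A2) and $c>2d_*$. The last condition holds in particular if $c>c_0$. Then*

$$\|p(0,x,t,\cdot)-\pi_t\|_{TV}\to0\quad\text{as }t\to\infty,$$

*uniformly for $x$ in a compact set. If (A3) also holds, then $p(0,x,t,f)\to\pi(f)$ for every bounded continuous $f$, uniformly for $x$ in a compact set.*

*Remark 1.* By (2.1), the theorem covers the range $c>\frac23c_0$ suggested in [1, Remark 2]. Neither the threshold $2d_*$ nor convergence in total variation is new; see [8].

*Remark 2.* The condition $|\nabla U|\to\infty$ is not used in the proof. The condition on $\Delta U$ is used only for the finite time bound (3.2).

## 3. Proof of theorem

Put $\beta(s)=(2/c)\log s$. Fix $s_0>2$ so large that $\sigma^2(s)=2/\beta(s)$ for $s\ge s_0-1$ and $\alpha:=\beta(s_0)-2>2$. For $s\ge s_0$ define

$$q(s)=\beta(s)-\alpha,\qquad \nu(dx)=e^{-\alpha U}dx,\qquad \mu_s(dx)=e^{-\beta(s)U}dx=e^{-q(s)U}\nu(dx).$$

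Then $q(s)\ge q(s_0)=2$ and $\pi_s=\mu_s/\mu_s(1)$. By (A2), $M:=\nu(1)<\infty$. Since $1+U\le e^U$, for each $R>0$ we have

$$(1+U)\,\mu_s\le\nu,\qquad \mu_s\bigl((1+U)1_{\{U>R\}}\bigr)\le Me^{-(q(s)-1)R}=Cs^{-2R/c}. \tag{3.1}$$

Constants $C$ may change from line to line and may depend on parameters such as $R$. They never depend on $s$, $t$ or the test function.

By (A1), $\Delta U\le|\nabla U|^2+A$ for some $A\ge0$. So the drift $\frac12\sigma^2\Delta U-|\nabla U|^2$ of $U(Z)$ is at most $A$. Itô's formula, stopped when $U(Z)$ reaches $R$, gives for $0\le s\le t$

$$P_{s,x}\Bigl\{\sup_{s\le r\le t}U(Z(r))\ge R\Bigr\}\le\frac{U(x)+A(t-s)}{R}. \tag{3.2}$$

In particular $Z$ does not explode.

From now on $t\ge2s_0$, $f:\mathbb R^n\to[0,1]$ is continuous, and

$$u_s(x):=p(s,x,t,f)\in[0,1],\qquad s_0\le s\le t.$$

By classical parabolic theory (see §7), $u$ is continuous and equals $f$ at $s=t$. For $s<t$ it is a $C^{1,2}$ solution of the backward equation

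$$\partial_su=-\beta^{-1}\Delta u+\nabla U\cdot\nabla u=-\beta^{-1}e^{\beta U}\,\nabla\cdot\bigl(e^{-\beta U}\nabla u\bigr). \tag{3.3}$$

Moreover,

$$|\nabla u_{s_0}|\ \text{ is bounded on each ball, uniformly in }t\text{ and }f. \tag{3.4}$$

We need three lemmas. The first is the integration by parts, and the other two are the steps described in §1.

**LEMMA 1.** *Let $\Phi(s,v)$ be $C^1$ on $[s_0,t]\times[0,1]$, and $C^2$ in $v$ for each $s$, with $\partial_v^2\Phi$ bounded. Then $s\mapsto\mu_s(\Phi(s,u_s))$ is absolutely continuous on $[s_0,t]$, and for almost every $s$*

$$\frac{d}{ds}\mu_s(\Phi)=\mu_s\bigl(\partial_s\Phi-\beta'U\Phi\bigr)+\beta^{-1}\mu_s\bigl(\partial_v^2\Phi\,|\nabla u_s|^2\bigr).$$

*Here $\Phi$ and its partial derivatives are evaluated at $(s,u_s(x))$.*

**LEMMA 2.** *Let $m(s)=\pi_s(u_s)$ and $V(s)=\mu_s((u_s-m(s))^2)$. If $c>2d_*$, then as $t\to\infty$, uniformly in $f$,*

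(i) $m(t/2)-\pi_t(f)\to0$,

(ii) $t^NV(t/2)\to0$ *for every real $N$.*

**LEMMA 3.** *Let $a\in[0,1]$, $\delta>0$ and $s_1\in[s_0,t]$. Then*

$$\mu_{s_1}\bigl((u_{s_1}-a)^2\bigr)\le M\delta^{q(s_1)}\quad\text{implies}\quad\mu_{s_0}\bigl((u_{s_0}-a)^2\bigr)\le M\delta^2.$$

To deduce the theorem, take $s_1=t/2$ and $a=m(t/2)$. For fixed $\delta>0$,

$$\delta^{q(t/2)}=\delta^{-\alpha}(t/2)^{(2/c)\log\delta}$$

is a constant times a power of $t$. By Lemma 2(ii), the hypothesis of Lemma 3 therefore holds for all large $t$ and all $f$. Since $\delta$ is arbitrary, $\mu_{s_0}((u_{s_0}-a)^2)\to0$ uniformly in $f$.

It follows that $u_{s_0}-a\to0$ uniformly on compact sets and in $f$. Indeed, suppose that $|u_{s_0}-a|\ge\varepsilon$ at a point of a given compact set. By (3.4), $|u_{s_0}-a|\ge\varepsilon/2$ on a ball of fixed radius about that point, and the $\mu_{s_0}$-measure of such balls is bounded below.

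By the Markov property, $p(0,x,t,f)=E_{0,x}\,u_{s_0}(Z(s_0))$. Hence (3.2) gives

$$|p(0,x,t,f)-\pi_t(f)|\le\sup_{\{U\le R\}}|u_{s_0}-a|+\frac{U(x)+As_0}{R}+|a-\pi_t(f)|.$$

Let $t\to\infty$, using Lemma 2(i) for the last term, and then let $R\to\infty$. The left side tends to zero, uniformly over $x$ in a compact set and over continuous $f$ with values in $[0,1]$. Its supremum over such $f$ is the total variation distance. This proves the first assertion, and the second follows from (A3). ∎

## 4. Proof of Lemma 1

Let $\chi=\chi_k$ be smooth and compactly supported, with $0\le\chi\le1$, $|\nabla\chi|\le1$, and $\chi=1$ on $\{|x|\le k\}$. For $s<t$, (3.3) and integration by parts give

$$\frac{d}{ds}\mu_s(\chi^2\Phi)=\mu_s\bigl(\chi^2(\partial_s\Phi-\beta'U\Phi)\bigr)+\beta^{-1}\mu_s\bigl(\chi^2\partial_v^2\Phi\,|\nabla u|^2+2\chi\,\partial_v\Phi\,\nabla\chi\cdot\nabla u\bigr). \tag{4.1}$$

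For $\Phi=v^2$ the last integrand is at least $\chi^2|\nabla u|^2-4$. Integrating in $s$, using (3.1) and letting $k\to\infty$, we obtain

$$\int_{s_0}^t\beta^{-1}\mu_s(|\nabla u_s|^2)\,ds\le M+M\int_{s_0}^t(\beta'+4\beta^{-1})\,ds<\infty.$$

For general $\Phi$, the integrands in (4.1) are bounded, uniformly in $k$, by a multiple of $1+U+|\nabla u|^2$. We now know that this function is integrable for $\mu_s(dx)\,ds$. Integrate (4.1) over any subinterval of $[s_0,t]$ and let $k\to\infty$. Dominated convergence gives the lemma. ∎

## 5. Proof of Lemma 2

*Proof of* (i). Lemma 1 with $\Phi=v$ and $\Phi=1$ gives $m'=-\beta'\,\pi_s(U(u_s-m))$. Since $m(t)=\pi_t(f)$,

$$|\pi_t(f)-m(t/2)|\le\frac{2\log2}{c}\,\sup_{s\ge t/2}\pi_s(U).$$

For $\delta>0$ we have $\mu_s(1)\ge s^{-\delta/c}\operatorname{vol}\{U<\delta/2\}$. So (3.1) with $R=\delta$ gives $\pi_s(U)\le\delta+Cs^{-\delta/c}$. Hence $\pi_s(U)\to0$, which proves (i).

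For (ii) we use the following inequality, proved at the end of this section.

**LEMMA 5.1.** *Let $h>d_*$ and $R>0$. There is $C$ such that for all $s\ge s_0$ and all $C^1$ functions $g:\mathbb R^n\to[0,1]$,*

$$\mu_s\bigl((g-\pi_s(g))^2\bigr)\le Cs^{2h/c}\mu_s(|\nabla g|^2)+Cs^{-2R/c}.$$

*Proof of* (ii). Since $c>2d_*$, we can choose $h>d_*$ and $\theta$ with $2h/c<\theta<1$. Let $R>0$.

The formula for $m'$ and (3.1) show that $m$ is $C^1$, so Lemma 1 applies to $\Phi=(v-m(s))^2$. The term containing $m'$ vanishes because $\mu_s(u_s-m)=0$. Thus, almost everywhere,

$$V'=2\beta^{-1}\mu_s(|\nabla u_s|^2)-\beta'\mu_s\bigl(U(u_s-m)^2\bigr).$$

By (3.1), the last integral is at most $RV+Cs^{-2R/c}$. Together with Lemma 5.1, this yields

$$V'\ge\Bigl(\frac{s^{-2h/c}}{C\log s}-\frac{2R}{cs}\Bigr)V-Cs^{-2R/c}.$$

For $t$ beyond a threshold independent of $f$, it follows that $V'\ge t^{-\theta}V-Ct^{-2R/c}$ almost everywhere on $[t/2,t]$. Multiply by $\exp(-t^{-\theta}(s-t/2))$ and integrate. Since $V(t)\le M$,

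$$V(t/2)\le M\exp\bigl(-\tfrac12t^{1-\theta}\bigr)+Ct^{\theta-2R/c}.$$

As $R$ is arbitrary, (ii) follows. ∎

*Proof of Lemma* 5.1. Put $\delta=(h-d_*)/3$. By compactness there is $r>0$ such that $|U(y')-U(y)|\le\delta$ whenever $U(y)\le R+h$ and $|y'-y|<r$. Cover $\{U\le R\}$ by finitely many open balls of radius $r$ with centers in that set. Let $b$ be the Lebesgue average of $g$ over $B(z,r)$.

Let $x$ be one of the centers. There is a path from $x$ to $z$ on which $U\le U(x)+d_*+\delta$. Choose points $x=x_0,x_1,\dots,x_k=z$ on it with $|x_i-x_{i-1}|<r$. Put $B_i=B(x_i,r)$ and $O=\bigcup_iB_i$. Then

$$U\ge U(x)-\delta\ \text{ on }B_0,\qquad U\le U(x)+d_*+2\delta\ \text{ on }O. \tag{5.1}$$

Let $g_i$ be the Lebesgue average of $g$ over $B_i$. The Poincaré inequality for Lebesgue measure on a ball states that

$$\|g-g_i\|_{L^2(B_i)}\le C\|\nabla g\|_{L^2(B_i)}.$$

Restricting two consecutive inequalities to $B_{i-1}\cap B_i$, which has positive volume, gives $|g_i-g_{i-1}|\le C\|\nabla g\|_{L^2(O)}$. Since $g_k=b$, we get $\|g-b\|_{L^2(B_0)}\le C\|\nabla g\|_{L^2(O)}$. Inserting the weights by means of (5.1),

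$$\int_{B_0}(g-b)^2\,d\mu_s\le Ce^{\beta(s)h}\mu_s(|\nabla g|^2)=Cs^{2h/c}\mu_s(|\nabla g|^2).$$

Sum over the finite cover. On $\{U>R\}$ use $|g-b|\le1$ and (3.1). This gives the stated bound for $\mu_s((g-b)^2)$, which is at least $\mu_s((g-\pi_s(g))^2)$. ∎

## 6. Proof of Lemma 3

Since $q\ge2$, Lemma 1 applies to

$$\Phi(s,v)=\frac1{q(s)}\Bigl(\frac{|v-a|}{\delta}\Bigr)^{q(s)},$$

and $\partial_v^2\Phi\ge0$. Put

$$y_s=\Bigl(\frac{|u_s-a|\,e^{-U}}{\delta}\Bigr)^{q(s)},\qquad F(s)=\mu_s(\Phi)-\frac{M}{q(s)}=\frac{\nu(y_s)-M}{q(s)}.$$

Because $q'=\beta'$, we have, with $0\log0=0$,

$$(\partial_s\Phi-\beta'U\Phi)\,e^{-qU}=\frac{\beta'}{q^2}\,(y_s\log y_s-y_s).$$

Dropping the nonnegative gradient term in Lemma 1, we obtain almost everywhere

$$F'(s)\ge\frac{\beta'}{q^2}\,\nu\bigl(y_s\log y_s-y_s+1\bigr)\ge0,$$

since $y\log y-y+1\ge0$ for all $y\ge0$. So $F$ is nondecreasing.

As $|u_{s_1}-a|\le1$ and $q(s_1)\ge2$, the hypothesis gives

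$$\nu(y_{s_1})\le\delta^{-q(s_1)}\mu_{s_1}\bigl((u_{s_1}-a)^2\bigr)\le M.$$

Hence $F(s_0)\le F(s_1)\le0$. Since $q(s_0)=2$, this is the conclusion. ∎

## 7. Appendix

**(1) Proof of (2.1).** Let $S=\{\nabla U=0\}$. The constant of [1] is

$$c_0=\frac32\inf_{\eta,\xi>0}\ \limsup_{t\to\infty}\ \sup_{x,y\in K(\eta,\xi)}\bigl(I(t,x,y)-2U(y)\bigr),$$

where

$$I(t,x,y)=\inf_{\psi(0)=x,\ \psi(t)=y}\ \frac12\int_0^t|\dot\psi+\nabla U(\psi)|^2\,ds.$$

Here $K(\eta,\xi)$ is the closed $\xi$-neighborhood of the union of the trajectories of $\dot Y=-\nabla U(Y)$ that start within distance $\eta$ of $S$. We need only that it contains $S$.

Let $x\in S$, and let $\psi$ be an absolutely continuous path from $x$ to $z$ on $[0,t]$. Since $|a+b|^2\ge4\,a\cdot b$, for each $r\le t$ we have

$$\frac12\int_0^t|\dot\psi+\nabla U(\psi)|^2\,ds\ge2\int_0^r\dot\psi\cdot\nabla U(\psi)\,ds=2\bigl(U(\psi(r))-U(x)\bigr).$$

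Thus $I(t,x,z)\ge2d(x)$ for all $t$. Since $z\in S$ and $U(z)=0$, it follows that $c_0\ge3d(x)$ for every $x\in S$.

Now let $x$ be arbitrary. The trajectory $Y$ starting at $x$ stays in the compact set $\{U\le U(x)\}$ and satisfies $\int_0^\infty|\nabla U(Y)|^2ds\le U(x)$. It therefore has a limit point $x'\in S$, and $U(x')\le U(x)$. Follow $Y$ until it is very close to $x'$, join it to $x'$ by a segment, and continue along a nearly optimal path from $x'$ to $z$. This shows that $d(x)\le d(x')\le c_0/3$. Finally $d\ge0$, because each path contains its starting point. ∎

**(2) Regularity of $u$.** We use two classical facts [3, Chap. 3]. They concern a linear, homogeneous, uniformly parabolic equation with Hölder continuous coefficients on a bounded closed cylinder over a ball.

(a) For continuous data on the parabolic boundary, there is a solution that is continuous on the closed cylinder and has locally Hölder continuous derivatives $\partial_su$, $\nabla u$, $\nabla^2u$ inside.

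(b) (Interior Schauder estimate.) On a compact subset of the interior, the Hölder norms of such a solution and of these derivatives are at most a constant times $\sup|u|$. The constant depends only on the coefficients, the cylinder and the subset.

These facts apply to (3.3) with time reversed, because $\beta^{-1}$ is smooth and positive and $\nabla U$ is locally Lipschitz.

Let $u^k$ solve (3.3) on $[s_0-1,t]\times\{|x|\le k\}$, with data $f$ at $s=t$ and at $|x|=k$. By Itô's formula, $u^k_s(x)=E_{s,x}f(Z(t\wedge\tau_k))$, where $\tau_k$ is the exit time from the open ball. By (3.2), $u^k_s(x)\to p(s,x,t,f)$, uniformly for $s\in[s_0-1,t]$ and $x$ in a compact set. So $u$ is continuous, and by (b) it is a classical solution of (3.3) for $s_0-1<s<t$.

Finally, apply (b) on cylinders with the fixed time interval $[s_0-1,s_0+1]$. There the coefficients do not depend on $t$ or $f$, and $0\le u\le1$. This gives (3.4).

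## REFERENCES

[1] T.-S. Chiang, C.-R. Hwang and S.-J. Sheu, *Diffusion for global optimization in $\mathbb R^n$*, SIAM J. Control Optim., 25 (1987), pp. 737–753.

[2] N. Fournier and C. Tardif, *On the simulated annealing in $\mathbb R^d$*, J. Funct. Anal., 281 (2021); arXiv:2003.06360.

[3] A. Friedman, *Partial Differential Equations of Parabolic Type*, Prentice-Hall, Englewood Cliffs, NJ, 1964.

[4] L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math., 97 (1975), pp. 1061–1083.

[5] Y. He, T. Jiang, Z. Lei, S. Wang and C. Zhang, *Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework*, preprint, arXiv:2605.05877, 2026.

[6] R. Holley, S. Kusuoka and D. Stroock, *Asymptotics of the spectral gap with applications to the theory of simulated annealing*, J. Funct. Anal., 83 (1989), pp. 333–347.

[7] C.-R. Hwang and S.-J. Sheu, *Large-time behavior of perturbed diffusion Markov processes with applications to the second eigenvalue problem for Fokker–Planck operators and simulated annealing*, Acta Appl. Math., 19 (1990), pp. 253–295.

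[8] L. Miclo, *Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre*, Ann. Inst. H. Poincaré Probab. Statist., 28 (1992), pp. 235–266.

[9] C. Roberto and B. Zegarlinski, *Hypercontractivity for Markov semigroups*, arXiv:2101.01616, 2021.

[10] M. Röckner and F.-Y. Wang, *Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups*, J. Funct. Anal., 185 (2001), pp. 564–603.

[11] G. Royer, *A remark on simulated annealing of diffusion processes*, SIAM J. Control Optim., 27 (1989), pp. 1403–1408.

[12] Y. Wang and L. Zhu, *Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing*, preprint, arXiv:2612.04186, 2026.

[13] P.-A. Zitt, *Annealing diffusions in a potential function with a slow growth*, Stochastic Process. Appl., 118 (2008), pp. 76–119.
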